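# Hölder Stability for Parametric Quadratic Programs over Unions of Polyhedra with One Quadratic Constraint per Piece

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the minimization of a possibly nonconvex quadratic function over a finite union of polyhedra with varying right-hand sides, where each polyhedron may be cut by one quadratic inequality or equation. For a fixed Hessian and no quadratic constraints, Klatte proved that upper semicontinuity of the optimal value implies upper Lipschitz continuity of the optimal set mapping. We extend this theorem to the larger class. We keep the semicontinuity hypothesis and assume that the variables entering the quadratic constraints, or the perturbed part of the Hessian, remain bounded on the optimal sets. If a small perturbation of size $\delta$ raises the optimal value by at most $\eta\ge0$, then all perturbed solutions lie within $O(\delta^{1/3}+\eta^{1/2})$ of the nominal solution set. No constraint qualification, second-order condition or uniqueness is needed. The second term can be omitted for convex or concave constraint functions of which only the constant term varies. Both exponents are sharp and independent of the dimension. In contrast, for two ellipsoidal constraints in $\mathbb R^n$, $n\ge3$, every Hölder order above $1/(2n-3)$ can fail.

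**Keywords** Polyhedral multifunction · Quadratic constraint · Optimal set mapping · Upper Hölder continuity · Optimal value function · Trust-region problem

## 1 Introduction

The subject of this paper is the stability of the parametric program

$$P(t):\quad f(x,t):=x^{\mathsf T}Cx+p^{\mathsf T}x+g_0(Ex)\to\min_x\quad\text{subject to}\quad x\in M(t):=\bigcup_{j=1}^N M_j(t),\tag{1.1}$$

whose *pieces* are

$$M_j(t):=\{x\in F_j(q)\mid g_j(Ex)\in K_j\},\qquad F_j(q):=\{x\in\mathbb R^n\mid A^jx+B^jq\le b^j\}.\tag{1.2}$$

The fixed data are the symmetric matrix $C$, the matrices $E\in\mathbb R^{l\times n}$, $A^j$, $B^j$, the vectors $b^j$, and nonempty closed intervals $K_j\subset\mathbb R$. The parameter is $t=(p,q,g_0,\dots,g_N)$, where $p\in\mathbb R^n$, $q\in\mathbb R^m$, and the $g_j$ are polynomials of degree at most two on $\mathbb R^l$, identified with their coefficient vectors.

The choices $K_j=\mathbb R_-$, $\{0\}$ and $\mathbb R$ give an inequality, an equation and no quadratic constraint, respectively. The matrix $E$ selects the variables on which the $g_j$ depend. If it is the identity, then all coefficients of the objective and of the quadratic constraints may vary. The *optimal value function* and the *optimal set mapping* are

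$$\varphi(t):=\inf\{f(x,t)\mid x\in M(t)\},\qquad \Psi(t):=\{x\in M(t)\mid f(x,t)=\varphi(t)\}.$$

For $E=0$, $g_0=0$ and $K_j=\mathbb R$, the feasible set mapping is an arbitrary *polyhedral multifunction* in the sense of (Robinson 1981), and (1.1) is the model of (Klatte 2026). Theorem 3.3 of that paper, which builds on the graph-convex case in (Klatte 1985), reads as follows. If $\varphi$ is upper semicontinuous on $D\subset\operatorname{dom}\Psi$, then $\Psi$ is upper Lipschitz continuous on $D$ with a uniform constant. Moreover, $\varphi$ is calm with a uniform constant if $D$ is bounded, and Lipschitz if $D$ is also convex. For locally bounded closed mappings, (Camacho 2026) has since expressed the upper Lipschitz modulus through calmness moduli, with applications to quadratic programs.

A single curved constraint can destroy upper Lipschitz continuity, so one asks for the correct Hölder order. General results for polynomial systems give exponents that deteriorate with the dimension (Li et al. 2018). The order $1/2$ in (Gfrerer and Klatte 2016) rests on second-order conditions. Dimension-free results are known for special geometries. (Jiang and Li 2022) proved an error bound of order $1/4$ for the trust-region subproblem. Gradient inequalities with exponent $3/4$ were obtained for piecewise linear-quadratic functions on a sphere (Chen et al. 2026) and for quadratic minimization under one quadratic equation (arXiv:2612.36926). Closest to our question is (Wang and Hu 2026), where the solution mapping of ball-constrained linear least squares is shown to be upper Hölder continuous of order $1/3$. We are not aware of a dimension-free order for a general quadratic constraint combined with moving linear inequalities.

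Our main result, Theorem 3.1, extends Klatte's theorem to the model (1.1). Let $\bar t\in D\subset\operatorname{dom}\Psi$. Suppose that, relative to $D$, the function $\varphi$ is upper semicontinuous at $\bar t$ and $E\Psi$ is bounded near $\bar t$. Then

$$\operatorname{dist}(x,\Psi(\bar t))\le L\left(\|t-\bar t\|^{1/3}+\max\{\varphi(t)-\varphi(\bar t),0\}^{1/2}\right)$$

for all $t\in D$ near $\bar t$ and all $x\in\Psi(t)$. The objective and the constraints may be indefinite, and the optimal sets may be unbounded. The second term is not needed if the constraint functions are convex or concave and only their constant terms vary. The estimate becomes linear if no quadratic constraint is active on $\Psi(\bar t)$.

For $E=0$ the boundedness assumption is void and Klatte's theorem is recovered. In general this assumption cannot be dropped, and $L$ must depend on $\bar t$. Theorem 3.2 shows that one quadratic constraint per piece is the limit of a dimension-free theory, since no positive order is valid for two ellipsoids in all dimensions.

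Section 2 collects notation and known tools. Section 3 contains three propositions and the two theorems. Section 4 treats spherical constraints, perturbations of all data and a growth condition, and gives examples on sharpness.

## 2 Terminology and preliminaries

All norms are Euclidean, $\mathbb B$ is the closed unit ball, and $[a]_+:=\max\{a,0\}$. The orthogonal projector onto a subspace $V$ is $\Pi_V$, and $A_I$ consists of the rows of $A$ with indices in $I$. A *quadratic function* is a polynomial of degree at most two. *Polyhedra* are always convex.

Let $\Gamma$ be a multifunction and $\bar t\in D$. We call $\Gamma$ *upper Hölder continuous of order $\theta>0$ at $\bar t$ relative to $D$* if, for some $L\ge0$,

$$\Gamma(t)\subset\Gamma(\bar t)+L\|t-\bar t\|^\theta\,\mathbb B\quad\text{for all }t\in D\text{ near }\bar t .$$

The case $\theta=1$ is *upper Lipschitz continuity*, which for a real function is called *calmness*. A function $\varphi$ is *upper semicontinuous (u.s.c.) at $\bar t$ relative to $D$* if $\limsup\varphi(t^k)\le\varphi(\bar t)$ whenever $D\ni t^k\to\bar t$.

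The symbols $O$ and $o$ refer to $k\to\infty$, with constants that may depend on the sequences considered. Subsequences are not relabeled.

**Lemma 2.1.** (Hoffman 1952; Walkup and Wets 1969) *If $P=\{x\mid Ax\le b\}$ is nonempty, then $\operatorname{dist}(x,P)\le c\|[Ax-b]_+\|$ for all $x$, where $c$ depends only on $A$. If the graph of a multifunction $S$ is a polyhedron, then $\operatorname{dom}S$ is closed, and there is $L$ with $S(s')\subset S(s)+L\|s'-s\|\mathbb B$ for all $s,s'\in\operatorname{dom}S$.*

**Lemma 2.2.** (Luo and Sturm 2000) *Let the quadratic function $g$ have a zero in the polyhedron $P$. For every bounded set $X\subset P$ there is $c$ such that*

$$\operatorname{dist}(x,\{z\in P\mid g(z)=0\})\le c\,|g(x)|^{1/2}\quad\text{for all }x\in X .$$

**Lemma 2.3.** *Let $f$ be quadratic and $V$ a subspace. If $x-x'\in V$ and $\Pi_V\nabla f(x)=\Pi_V\nabla f(x')=0$, then $f(x)=f(x')$.*

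This standard fact, see e.g. (Del Pia 2026, Lemma 10), follows from $f(x)-f(x')=\frac12(\nabla f(x)+\nabla f(x'))^{\mathsf T}(x-x')$.

The last lemma splits a convergent sequence into terms of different orders of magnitude. Such decompositions are familiar from lexicographic probability (Blume et al. 1991). We prove the version that we need.

**Lemma 2.4.** *Let $P$ be a polyhedron and $P\ni v^k\to\bar u$. There are $\nu\ge0$ and vectors $e_1,\dots,e_\nu\in P-\bar u$ such that, along a subsequence,*

$$v^k=\bar u+\sum_{i=1}^\nu\xi_i^ke_i,\qquad \xi_i^k>0,\qquad \xi_1^k\to0,\qquad \xi_{i+1}^k/\xi_i^k\to0 .$$

*Proof.* The cone $\mathbb R_+(P-\bar u)$ is finitely generated. By Carathéodory's theorem we may assume $v^k-\bar u=R\lambda^k$ with $\lambda^k\ge0$, where the fixed matrix $R$ has linearly independent columns in this cone. Hence $\lambda^k\to0$. We may also assume that the support of $\lambda^k$ is constant.

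If the support is empty, we stop. Otherwise let $\lambda^k/\|\lambda^k\|\to d\ge0$ and put $\xi^k:=\min\{\lambda_i^k/d_i\mid d_i>0\}$. Then $\xi^k/\|\lambda^k\|\to1$. The remainder $\lambda^k-\xi^kd$ is nonnegative, is $o(\xi^k)$, and has strictly smaller support.

Repeating this step with the remainder gives $\lambda^k=\sum_i\xi_i^kd^i$ with $d^i\ge0$ and coefficients as required. The vectors $e_i:=Rd^i$ belong to the cone. After a positive rescaling they belong to $P-\bar u$. $\square$

## 3 Upper Hölder stability

Proposition 3.1 is the core of this section. It concerns approximate critical points of a combination of two quadratic functions and produces the exponent $1/3$. Proposition 3.2 turns it into an estimate for approximate Fritz John points. Proposition 3.3 reduces unbounded sequences of solutions of (1.1) to convergent ones. The two theorems follow.

**Proposition 3.1.** *Let $P$ be a polyhedron, $P\ni v^k\to\bar u$, and let $h,w$ be quadratic functions vanishing at $\bar u$. Let $\varepsilon_k\to0$ and $0<\delta_k\to0$ satisfy*

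$$\big(\nabla h(v^k)+\varepsilon_k\nabla w(v^k)\big)^{\mathsf T}d=O(\delta_k)\quad\text{for each }d\in P-\bar u.\tag{3.1}$$

*Suppose that $h(v^k)=O(\delta_k)$ or $w(v^k)=O(\delta_k)$. Then, along a subsequence, $h(v^k)=O(\delta_k)$, and there is a polytope $P_0$ with $\bar u\in P_0\subset P$ for which one of the following holds:*

*(i) $h=0$ on $P_0$, and $\operatorname{dist}(v^k,P_0)=O(\delta_k^{2/3})$;*

*(ii) $h=w=0$ on $P_0$, and $\operatorname{dist}(v^k,P_0)=O(\delta_k^{1/3})$.*

*Proof.* Use the representation of Lemma 2.4. We suppress the index $k$ and put $\xi_0:=1$, $\xi:=(\xi_0,\dots,\xi_\nu)$. There are constant symmetric matrices $H,W$, indexed by $0,\dots,\nu$, with $H_{00}=W_{00}=0$ and

$$h\Big(\bar u+\sum_{i\ge1}\zeta_ie_i\Big)=\zeta^{\mathsf T}H\zeta,\qquad w\Big(\bar u+\sum_{i\ge1}\zeta_ie_i\Big)=\zeta^{\mathsf T}W\zeta\qquad\text{whenever }\zeta_0=1 .$$

Taking $d=e_i$ in (3.1) gives

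$$(H\xi)_i+\varepsilon(W\xi)_i=O(\delta),\qquad i=1,\dots,\nu.\tag{3.2}$$

In the limit we obtain $H_{i0}=0$. Thus row $0$ and column $0$ of $H$ vanish.

*Step 1: every single monomial is small.* We claim that

$$H_{ij}\xi_i\xi_j=O(\delta)\quad\text{and}\quad\varepsilon W_{ij}\xi_i\xi_j=O(\delta)\qquad\text{for all }i,j.\tag{3.3}$$

Let $\mu$ be the largest absolute value of these terms. If (3.3) fails, then along a subsequence $\delta/\mu\to0$ and the limits

$$\hat H_{ij}:=\lim H_{ij}\xi_i\xi_j/\mu,\qquad \hat W_{ij}:=\lim\varepsilon W_{ij}\xi_i\xi_j/\mu$$

exist. The symmetric matrices $\hat H,\hat W$ are not both zero.

Each row of $\hat H$ or of $\hat W$ has at most one nonzero entry, because $\xi_j/\xi_r$ tends to $0$ or $\infty$ for $j\ne r$. Moreover,

$$\hat H_{ji}\ne0\ \text{ and }\ \hat W_{jr}\neq0\quad\Longrightarrow\quad r<i.\tag{3.4}$$

Indeed, in this situation $\xi_i/(\varepsilon\xi_r)$ has a finite limit, so $\xi_i/\xi_r\to0$.

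Let $c_i$ be the sum of row $i$ of $\hat W$. Multiplying (3.2) by $\xi_i/\mu$ shows that row $i$ of $\hat H$ has sum $-c_i$ for $i\ge1$.

Suppose that $c_i\ne0$ for some $i\ge1$. Then $\hat H_{ij}=-c_i$ for some $j\ge1$. By symmetry $\hat H_{ji}=-c_i$, and hence $c_j=c_i$. Therefore $\hat W_{jr}=c_i$ for some $r$, and $r<i$ by (3.4). By symmetry again, $c_r=c_i$. Repeating this descent, we arrive at the index $0$. So every nonzero $c_i$ equals $c_0$.

Now

$$\sum_{i\ge1}c_i=-\lim h(v^k)/\mu,\qquad \sum_{i\ge0}c_i=\lim\varepsilon\,w(v^k)/\mu ,$$

and one of these limits is zero by hypothesis. As the nonzero $c_i$ are all equal, it follows that $c_i=0$ for all $i\ge1$. Thus the rows $1,\dots,\nu$ of both $\hat H$ and $\hat W$ vanish. Symmetry and $\hat H_{00}=\hat W_{00}=0$ give $\hat H=\hat W=0$, a contradiction. This proves (3.3), and in particular $h(v^k)=O(\delta)$.

*Step 2: choice of $P_0$.* In a fixed linear form in $\xi$, the first nonzero term dominates. Hence

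$$a_j\ne0\quad\Longrightarrow\quad\xi_j=O(|a^{\mathsf T}\xi|).\tag{3.5}$$

If row $i$ of $H$ is nonzero, then $H_{ji}\ne0$ for some $j\ge1$. Applying (3.5) and (3.2) to row $j$, we get

$$\xi_i=O(|\varepsilon|+\delta)\quad\text{whenever row $i$ of $H$ is nonzero.}\tag{3.6}$$

For an index set $J\ni0$, let $P_J\subset P$ be the convex hull of $\bar u$ and the points $\bar u+e_i$, $i\in J\setminus\{0\}$. Then $\operatorname{dist}(v^k,P_J)=O(\sum_{i\notin J}\xi_i)$.

If $\varepsilon=O(\delta^{2/3})$, let $J$ be the set of indices of the zero rows of $H$. By (3.6), $P_0:=P_J$ satisfies (i).

Otherwise we may assume $\delta^{2/3}=o(|\varepsilon|)$. We may also assume that each $i$ satisfies either $\delta^{1/3}=o(\xi_i)$ or $\xi_i=O(\delta^{1/3})$. Let $J$ consist of the indices of the first kind, and let $i,j\in J$. Then $H_{ij}=0$ by (3.3).

Suppose that $W_{ij}\neq0$. Since $W_{00}=0$, we can take $i\ge1$. We have $\delta=o(|\varepsilon|\xi_j)$, so (3.5) gives $\delta=o(|\varepsilon(W\xi)_i|)$. By (3.2), row $i$ of $H$ is nonzero, and (3.6) yields $\xi_i=O(|\varepsilon|)$. Then (3.3) gives

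$$\xi_i^2\xi_j=O(|\varepsilon|\xi_i\xi_j)=O(\delta),$$

which contradicts $i,j\in J$. Hence $W_{ij}=0$, and $P_0:=P_J$ satisfies (ii). $\square$

**Proposition 3.2.** *Let $P$ be a polyhedron, $P\ni v^k\to\bar u$, and let $V$ be a subspace containing $P-\bar u$. Let $K\ni0$ be a closed interval, and let $f,g$ be quadratic functions vanishing at $\bar u$. Assume that $f\ge0$ on $X:=\{x\in P\mid g(x)\in K\}$, and put $Z:=\{x\in X\mid f(x)=0\}$. Suppose that $0<\delta_k\to0$, $\gamma_k\in K$ and unit vectors $(\alpha_k,\beta_k)\to(\alpha,\beta)$ satisfy*

$$\begin{gathered}\Pi_V\big(\alpha_k\nabla f(v^k)+\beta_k\nabla g(v^k)\big)=O(\delta_k),\qquad g(v^k)-\gamma_k=O(\delta_k),\\ \beta_k=0\ \text{ if }\gamma_k\in\operatorname{int}K.\end{gathered}\tag{3.7}$$

*Then the following hold along a subsequence.*

*(a) $\operatorname{dist}(v^k,Z)=O\big(\delta_k^{1/3}+[f(v^k)]_+^{1/2}\big)$.*

*(b) If $\alpha\ne0$, then $f(v^k)=O(\delta_k)$.*

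*(c) If $0\in\operatorname{int}K$, then $\operatorname{dist}(v^k,Z)=O(\delta_k)$ and $f(v^k)=O(\delta_k)$.*

*Proof.* Note that $\gamma_k\to0$. Along a subsequence one of the following two cases occurs. If $0\in\operatorname{int}K$, it is the first.

*Case 1: $\gamma_k\in\operatorname{int}K$ for all $k$.* Then $\Pi_V\nabla f(v^k)=O(\delta_k)$. The polyhedron $P_1:=\{x\in P\mid\Pi_V\nabla f(x)=0\}$ contains $\bar u$, and $f=0$ on $P_1$ by Lemma 2.3. Lemma 2.1 gives $z^k\in P_1$ with $z^k-v^k=O(\delta_k)$. In particular, $f(v^k)=O(\delta_k)$.

If $g(z^k)\in K$ along a subsequence, then $z^k\in Z$ and we are done. This covers (c). Otherwise $g(z^k)$ tends to $0$ from outside $K$, so $0$ is an endpoint of $K$ lying between $g(z^k)$ and $\gamma_k$. Then $|g(z^k)|\le|g(z^k)-\gamma_k|=O(\delta_k)$. Lemma 2.2, applied to $g$ on $P_1$, gives $\operatorname{dist}(z^k,Z)=O(\delta_k^{1/2})$, and (a) follows.

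*Case 2: $\gamma_k$ is an endpoint of $K$ for all $k$.* Then $\gamma_k=0$ for large $k$, so $g(v^k)=O(\delta_k)$. Proposition 3.1 applies with

$$\begin{aligned}&h=f+\tfrac\beta\alpha g,&&w=g,&&\varepsilon_k=\tfrac{\beta_k}{\alpha_k}-\tfrac\beta\alpha&&\text{if }\alpha\ne0,\\ &h=g,&&w=f,&&\varepsilon_k=\tfrac{\alpha_k}{\beta_k}&&\text{if }\alpha=0.\end{aligned}$$

Its conclusion $h(v^k)=O(\delta_k)$ proves (b). For both choices, the common zeros of $h$ and $w$ in $P$ belong to $Z$. Thus alternative (ii) gives (a).

Under alternative (i), choose $z^k\in P_0$ with $z^k-v^k=O(\delta_k^{2/3})$. If $\alpha\ne0$, then $w(z^k)=g(z^k)=O(\delta_k^{2/3})$. If $\alpha=0$, then $g=0$ on $P_0$, so $P_0\subset X$ and

$$0\le w(z^k)=f(z^k)\le f(v^k)+O(\delta_k^{2/3}).$$

In both cases Lemma 2.2, applied to $w$ on $P_0$, proves (a). $\square$

We return to the model (1.1). Fix $D\subset\operatorname{dom}\Psi$ and $\bar t=(\bar p,\bar q,\bar g_0,\dots,\bar g_N)\in D$. The first of the following assumptions is used throughout. The second is needed only in Theorem 3.1(b).

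**Assumption (A1).** For some neighborhood $U$ of $\bar t$, the set $\{Ex\mid x\in\Psi(t),\ t\in D\cap U\}$ is bounded.

**Assumption (A2).** For each $j\ge1$ with $K_j\ne\mathbb R$, the Hessian $\nabla^2\bar g_j$ is positive or negative semidefinite, and for all $t\in D$ the function $g_j-\bar g_j$ is invariant under translations by $\ker\nabla^2\bar g_j$.

The condition in (A2) holds if $\bar g_j$ is convex or concave and only the constant term of $g_j$ varies. If $\nabla^2\bar g_j$ is definite, it holds for arbitrary perturbations of $g_j$.

**Proposition 3.3.** *Assume (A1). Let $D\ni t^k\to\bar t$, $\delta_k:=\|t^k-\bar t\|$ and $x^k\in\Psi(t^k)$. Along a subsequence there are an index $j$, points $u^k\in\Psi(t^k)\cap M_j(t^k)$ converging to some $\bar u\in M_j(\bar t)$, and a polyhedron $P\subset F_j(\bar q)$ with the following properties.*

*(i) The set $I$ of inequalities of $F_j(q^k)$ that are active at $u^k$ does not depend on $k$. Moreover, $\bar u\in P\subset\bar u+\ker A^j_I$ and $\operatorname{dist}(u^k,P)=O(\delta_k)$.*

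*(ii) With a constant $L_0$ depending only on the fixed data,*

$$\operatorname{dist}(x^k,\Psi(\bar t))\le L_0\big(\delta_k+\|E(u^k-z)\|\big)\quad\text{for all }z\in P\cap M_j(\bar t)\cap\Psi(\bar t).$$

*Proof.* We may assume that $x^k\in M_j(t^k)$ for a fixed $j$, that the set $I_0$ of linear inequalities active at $x^k$ is fixed, and that $y^k:=Ex^k\to\bar y$. Write $A:=A^j$, $b(q):=b^j-B^jq$ and $V_0:=\ker A_{I_0}\cap\ker E$. Define

$$S(p,q,y):=\{x\in F_j(q)\mid A_{I_0}x=b_{I_0}(q),\ Ex=y,\ \Pi_{V_0}(2Cx+p)=0\}.$$

The graph of $S$ is a polyhedron. Let $L_0$ be a constant as in Lemma 2.1 that serves for all of the finitely many pairs $(j,I_0)$.

By Lemma 2.3, both $f(x,t)$ and $Ex$ are constant on $S(p,q,y)$. Consequently,

$$\text{if $S(p,q,y)$ meets $\Psi(t)\cap M_j(t)$, then it is contained in this set.}\tag{3.8}$$

Small moves from $x^k$ along $V_0$ preserve feasibility and leave $Ex$ unchanged. Optimality therefore gives $x^k\in S(p^k,q^k,y^k)$.

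Since $\operatorname{dom}S$ is closed, $S(\bar p,\bar q,\bar y)$ is nonempty. Let $\bar u$ be its point of least norm, and let $u^k$ be the point of $S(p^k,q^k,y^k)$ nearest to $\bar u$. Then $u^k\to\bar u$ by Lemma 2.1, and $u^k\in\Psi(t^k)\cap M_j(t^k)$ by (3.8). Passing to the limit gives $\bar u\in M_j(\bar t)$.

Along a subsequence, the active set $I\supset I_0$ at $u^k$ is constant. Put

$$P:=\{x\in F_j(\bar q)\mid A_Ix=b_I(\bar q),\ \Pi_{V_0}(2Cx+\bar p)=0\}.$$

The point $u^k$ solves this linear system with $(p^k,q^k)$ in place of $(\bar p,\bar q)$. Hence $\bar u\in P$, and Lemma 2.1 gives (i).

If $z$ is as in (ii), then $z\in S(\bar p,\bar q,Ez)$, and this set lies in $\Psi(\bar t)$ by (3.8). The Lipschitz property of $S$, together with $y^k=Eu^k$, gives (ii). $\square$

We can now prove the main theorem.

**Theorem 3.1.** *Consider the model (1.1), and let $\bar t\in D\subset\operatorname{dom}\Psi$. Assume (A1), and let $\varphi$ be u.s.c. at $\bar t$ relative to $D$.*

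*(a) There is $L\ge0$ such that, for all $t\in D$ near $\bar t$,*

$$\Psi(t)\subset\Psi(\bar t)+L\Big(\|t-\bar t\|^{1/3}+[\varphi(t)-\varphi(\bar t)]_+^{1/2}\Big)\mathbb B\tag{3.9}$$

*and $\varphi(t)\ge\varphi(\bar t)-L\|t-\bar t\|^{1/2}$.*

*(b) If (A2) holds, then $\Psi$ is upper Hölder continuous of order $1/3$ at $\bar t$ relative to $D$. Moreover, $|\varphi(t)-\varphi(\bar t)|\le L\|t-\bar t\|^{1/2}$ for some $L$ and all $t\in D$ near $\bar t$.*

*(c) If $\bar g_j(Ex)\in\operatorname{int}K_j$ for all $j\ge1$ and all $x\in\Psi(\bar t)\cap M_j(\bar t)$, then $\Psi$ is upper Lipschitz continuous and $\varphi$ is calm at $\bar t$ relative to $D$.*

*Proof.* Let $D\ni t^k\to\bar t$ with $\delta_k:=\|t^k-\bar t\|>0$, let $x^k\in\Psi(t^k)$, and put $\eta_k:=\varphi(t^k)-\varphi(\bar t)$. It suffices to prove each estimate, with some constant, along a subsequence. Indeed, if an estimate failed, there would be such a sequence whose $k$th term violates it with $L=k$.

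Take $j,I,u^k,\bar u,P$ from Proposition 3.3. By upper semicontinuity,

$$f(\bar u,\bar t)=\lim\varphi(t^k)\le\varphi(\bar t),$$

so $\bar u\in\Psi(\bar t)$. Put $V:=\ker A^j_I$, $\kappa:=\bar g_j(E\bar u)$ and

$$\tilde f(x):=f(x,\bar t)-\varphi(\bar t),\qquad \tilde g(x):=\bar g_j(Ex)-\kappa,\qquad K:=K_j-\kappa,\qquad\gamma_k:=g_j^k(Eu^k)-\kappa .$$

The point $u^k$ is a local minimizer of $f(\cdot,t^k)$ on $\{x\in u^k+V\mid g_j^k(Ex)\in K_j\}$. The Lagrange multiplier rule in Fritz John form gives unit vectors $(\alpha_k,\beta_k)$ with

$$\Pi_V\big(\alpha_k\nabla_xf(u^k,t^k)+\beta_kE^{\mathsf T}\nabla g_j^k(Eu^k)\big)=0,$$

where $\beta_k=0$ if $\gamma_k\in\operatorname{int}K$. We may assume $(\alpha_k,\beta_k)\to(\alpha,\beta)$.

Choose $v^k\in P$ with $v^k-u^k=O(\delta_k)$. Since $u^k$ is bounded, replacing $(u^k,t^k)$ by $(v^k,\bar t)$ changes values and gradients by $O(\delta_k)$. Hence $\tilde f,\tilde g$ satisfy all hypotheses of Proposition 3.2, with $Z=P\cap M_j(\bar t)\cap\Psi(\bar t)$. Using also Proposition 3.3(ii), we have

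$$\eta_k=\tilde f(v^k)+O(\delta_k),\qquad \operatorname{dist}(x^k,\Psi(\bar t))=O\big(\delta_k+\operatorname{dist}(v^k,Z)\big).\tag{3.10}$$

Parts (a) and (c) of Proposition 3.2 now give (3.9) and assertion (c). If $\alpha\ne0$, part (b) of that proposition gives $\eta_k=O(\delta_k)$, and all remaining estimates follow.

Let $\alpha=0$. For large $k$ we have $\beta_k\ne0$, so $\gamma_k$ is an endpoint of $K$. Since $\gamma_k\to0$, eventually $\gamma_k=0$. Thus $K_j\ne\mathbb R$, and (3.7) yields

$$\tilde g(v^k)=O(\delta_k),\qquad\Pi_V\nabla\tilde g(\bar u)=0.\tag{3.11}$$

By Lemma 2.2, there is a zero of $\tilde g$ in $P$ within $O(\delta_k^{1/2})$ of $v^k$. This zero is feasible for $P(\bar t)$, so $\tilde f$ is nonnegative there. Hence $\eta_k\ge-O(\delta_k^{1/2})$, which completes (a).

It remains to prove (b) when $\alpha=0$. By (A2), the Hessian $G:=E^{\mathsf T}\nabla^2\bar g_jE$ of $\tilde g$ is semidefinite. By (3.11),

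$$(v^k-\bar u)^{\mathsf T}G(v^k-\bar u)=2\tilde g(v^k)=O(\delta_k),$$

and so $G(v^k-\bar u)=O(\delta_k^{1/2})$.

Put $V_1:=V\cap\ker G$. By (3.11), $\tilde g$ is invariant under translations by $V_1$. Semidefiniteness gives $EV_1\subset\ker\nabla^2\bar g_j$, so (A2) shows that $x\mapsto g_j^k(Ex)$ is invariant under these translations too. Small moves from $u^k$ along $V_1$ are therefore feasible. It follows that $\Pi_{V_1}\nabla_xf(u^k,t^k)=0$, and hence $\Pi_{V_1}\nabla\tilde f(v^k)=O(\delta_k)$.

The polyhedron

$$P_2:=\{x\in P\mid G(x-\bar u)=0,\ \Pi_{V_1}\nabla\tilde f(x)=0\}$$

contains $\bar u$ and lies in $\bar u+V_1$. On it $\tilde g=0$ by invariance, and $\tilde f=0$ by Lemma 2.3. So $P_2\subset Z$, and Lemma 2.1 gives $\operatorname{dist}(v^k,Z)=O(\delta_k^{1/2})$. By (3.10), both $\eta_k$ and $\operatorname{dist}(x^k,\Psi(\bar t))$ are $O(\delta_k^{1/2})$. This proves (b). $\square$

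**Remark 3.1.**

(i) Under (A1), the hypothesis on $\varphi$ is necessary for upper Hölder continuity of any order. Indeed, that property forces the limit $\bar u$ in Proposition 3.3 into the closed set $\Psi(\bar t)$, and then $\varphi(t^k)=f(u^k,t^k)\to\varphi(\bar t)$.

(ii) Inclusion (3.9) gives the order $1/3$ without (A2) whenever $\varphi(t)\le\varphi(\bar t)+c\|t-\bar t\|^{2/3}$ for $t\in D$ near $\bar t$. This holds, for example, if only the objective is perturbed.

(iii) Let $E=0$. Proposition 3.3(ii) with $z=\bar u$ gives the upper Lipschitz constant $L_0$, which is independent of $\bar t$. By its proof and Lemma 2.1, $\|u^k-\bar u\|\le L_0\delta_k$ and $\|\bar u\|\le c(1+\|\bar t\|)$ with a fixed $c$. Hence the calmness constant of $\varphi$ is uniform on bounded sets. This recovers (Klatte 2026, Thm. 3.3), where Lipschitz continuity on bounded convex sets is deduced from uniform calmness by subdividing segments.

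Theorem 3.1 has no dimension-free analogue for two quadratic constraints, even if they are strictly convex, unperturbed and satisfy the Slater condition. The following construction adapts the idea of the usual chain examples for Łojasiewicz exponents, cf. (Kollár 1999), so that two quadratic constraints encode a chain of any length.

**Theorem 3.2.** *For every $n\ge3$ there are a quadratic function $f$ and two ellipsoids $X_1,X_2\subset\mathbb R^n$ with a common interior point such that*

$$p\mapsto\operatorname{argmin}\{f(z)+p^{\mathsf T}z\mid z\in X_1\cap X_2\}$$

*is not upper Hölder continuous at $p=0$ of any order greater than $1/(2n-3)$. The optimal value function of this problem is Lipschitz.*

*Proof.* The last statement holds because the feasible set is fixed and compact.

Let $r:=n-2$ and $z=(x,u,v)\in\mathbb R^r\times\mathbb R\times\mathbb R$. With $x_{r+1}:=0$ and sums over $i=1,\dots,r$, put

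$$Q_0:=\sum x_{i+1}^2,\qquad Q_1:=\sum x_ix_{i+1},\qquad Q_2:=\sum x_i^2 .$$

Let $x(s):=(s,s^2,\dots,s^r)$. Every polynomial in $s$ without constant term agrees, up to $O(s^{r+1})$ as $s\downarrow0$, with a linear form in $x(s)$. So there are linear forms $\ell_1,\ell_2$ in $x$ such that, along $x(s)$,

$$\ell_1=Q_2+O(s^{r+1}),\qquad\ell_2=x_1\ell_1-2Q_1+O(s^{r+1}).\tag{3.12}$$

Define the quadratic functions

$$h_0:=Q_0+x_1(\ell_2+v),\qquad h_1:=Q_2+u^2+v^2-\ell_1-u,\qquad h_2:=x_1(\ell_1+u)-2Q_1-\ell_2-v .$$

Expanding gives

$$h_0+x_1h_2+x_1^2h_1=\sum_{i=1}^r(x_{i+1}-x_1x_i)^2+x_1^2(u^2+v^2)=:\sigma(z).$$

Choose $\rho$ so large that $h_3:=h_2+\rho h_1$ has a positive definite Hessian. Let $X_1:=\{h_1\le0\}$ and $X_2:=\{h_3\le0\}$. At the origin, $h_1=h_2=0$, and the Jacobian of $(h_1,h_2)$ with respect to $(u,v)$ is minus the identity. In particular, $X_1$ and $X_2$ have a common interior point.

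Choose $\lambda$ so large that $\lambda+x_1$ and $\lambda+x_1^2-\rho x_1$ are positive on $X_1$, and set

$$f:=h_0-\lambda(h_1+h_3)=\sigma-(\lambda+x_1)h_3-(\lambda+x_1^2-\rho x_1)h_1 .$$

Then $f$ is quadratic, $f(0)=0$, and $f\ge\sigma\ge0$ on $X_1\cap X_2$. Since $\sigma=0$ forces $x_1^{r+1}=0$, all minimizers for $p=0$ have $x_1=0$.

By (3.12), $h_1$ and $h_2$ are $O(s^{r+1})$ at $(x(s),0,0)$. The implicit function theorem gives $u(s),v(s)=O(s^{r+1})$ such that $h_1=h_2=0$ at $z(s):=(x(s),u(s),v(s))$. This point is feasible, and $f(z(s))=\sigma(z(s))\le2s^{2r+2}$ for small $s>0$.

Take $p=(-4s^{2r+1},0,\dots,0)$. The optimal value is then at most $-2s^{2r+2}$. As $f\ge0$ on the feasible set, every minimizer has $x_1\ge s/2$. Its distance from the nominal solution set is thus at least $\frac12(\|p\|/4)^{1/(2r+1)}$, and $2r+1=2n-3$. $\square$

## 4 Hölder stability in special cases

For Euclidean balls the semicontinuity hypothesis gives a characterization. In contrast to Theorem 3.2, any number of balls is allowed.

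**Corollary 4.1.** *Let $F$ be a polyhedral multifunction, and let $\bar t\in D\subset\operatorname{dom}\Psi$ in one of the following problems.*

*(i) Minimize $x^{\mathsf T}Cx+p^{\mathsf T}x$ subject to $x\in F(q)$ and $\|Ex-c\|^2\le r$, with parameter $t=(p,q,c,r)$. The inequality may be replaced by an equation.*

*(ii) Minimize $x^{\mathsf T}Cx+p^{\mathsf T}x$ subject to $(x,\|x\|^2)\in F(q)$, with parameter $t=(C,p,q)$, where $\Psi$ is assumed to be bounded on $D$ near $\bar t$.*

*Then, relative to $D$, the mapping $\Psi$ is upper Hölder continuous of order $1/3$ at $\bar t$ if and only if $\varphi$ is u.s.c. at $\bar t$.*

*Proof.* In (i), the functions $g_j(y)=\|y-c\|^2-r$ have a definite Hessian, and the constraint bounds $Ex$. In (ii), introduce a variable $s$ with the fixed constraint $\|x\|^2-s=0$, let $E$ be the identity, and put the variation of $C$ into $g_0$. In both cases (A1) and (A2) hold. Apply Theorem 3.1(b) and Remark 3.1(i). $\square$

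The constraints $\|x-c\|^2\le r$ and $\|x-c\|^2\ge r$ are linear in $(x,\|x\|^2,r)$. So (ii) covers all finite unions and intersections of half-spaces, balls, spheres and complements of open balls, with fixed normals and centers and with varying right-hand sides.

Ball-constrained least squares with perturbed matrix, vector and radius is the case of Theorem 3.1(b) with one piece, no linear constraints and a convex objective. For this case the order $1/3$ is due to (Wang and Hu 2026).

Under a constraint qualification at one solution, the matrix of the linear constraints may vary as well.

**Corollary 4.2.** *Consider $\min\{f(x)\mid Ax\le b,\ g(x)\le0\}$ with quadratic $f,g$ and parameter $t=(f,g,A,b)$. Suppose that $\Psi$ is bounded on a neighborhood of $\bar t$, and that the Mangasarian–Fromovitz condition holds at some $\bar x\in\Psi(\bar t)$. Then $\Psi$ is upper Hölder continuous of order $1/3$ at $\bar t$.*

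*Proof.* Let $d$ be a direction in which all constraints active at $\bar x$ have negative derivative. For a large constant $c$, the point $\bar x+c\|t-\bar t\|d$ is feasible for all $t$ near $\bar t$. Hence $\varphi(t)\le\varphi(\bar t)+c'\|t-\bar t\|$. Moving from $\bar x$ along $d$ also gives a point $x^0$ with $\bar Ax^0<\bar b$.

Let $t^k\to\bar t$, $\delta_k:=\|t^k-\bar t\|>0$ and $u^k\in\Psi(t^k)$. We may assume that $u^k\to\bar u\in\Psi(\bar t)$ and that the set $I$ of active linear inequalities is constant. The Fritz John conditions give nonzero vectors $(\alpha_k,\beta_k,\lambda^k)\ge0$ with

$$\alpha_k\nabla f^k(u^k)+\beta_k\nabla g^k(u^k)+(A_I^k)^{\mathsf T}\lambda^k=0,\qquad\beta_kg^k(u^k)=0 .$$

Multiply the first equation by $x^0-\bar u$. Since $\bar A_I(x^0-\bar u)<0$, we get $\lambda^k=O(\|(\alpha_k,\beta_k)\|)$. We may therefore take $(\alpha_k,\beta_k)$ to be convergent unit vectors, with $\lambda^k$ bounded.

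Put $V:=\ker\bar A_I$ and $P:=\{x\mid\bar Ax\le\bar b,\ \bar A_Ix=\bar b_I\}$. Then $\Pi_V(A_I^k)^{\mathsf T}\lambda^k=O(\delta_k)$, and Lemma 2.1 gives $v^k\in P$ with $v^k-u^k=O(\delta_k)$. Thus (3.7) holds for $\bar f-\bar f(\bar u)$ and $\bar g-\bar g(\bar u)$, with $K=\mathbb R_--\bar g(\bar u)$ and $\gamma_k=g^k(u^k)-\bar g(\bar u)$. Since $[\bar f(v^k)-\bar f(\bar u)]_+=O(\delta_k)$, Proposition 3.2(a) gives the claim. $\square$

A standard proximal argument also yields fourth-order growth, which extends the trust-region error bound of (Jiang and Li 2022) to the model (1.1).

**Corollary 4.3.** *In the model (1.1), let $\bar t\in\operatorname{dom}\Psi$. For every bounded set $X\subset M(\bar t)$ there is $c>0$ such that*

$$f(x,\bar t)-\varphi(\bar t)\ge c\operatorname{dist}(x,\Psi(\bar t))^4\quad\text{for all }x\in X.$$

*Proof.* Put $\tilde f:=f(\cdot,\bar t)-\varphi(\bar t)$. If the claim fails, there are an index $j$ and points $x^k\in M_j(\bar t)$ converging to some $\bar u\in\Psi(\bar t)$ such that

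$$d_k:=\operatorname{dist}(x^k,\Psi(\bar t))>0,\qquad 0<\eta_k:=\tilde f(x^k)=o(d_k^4).$$

Let $v^k$ minimize $\tilde f(x)+4\eta_kd_k^{-2}\|x-x^k\|^2$ on $M_j(\bar t)$. Then $\|v^k-x^k\|\le d_k/2$ and $\tilde f(v^k)\le\eta_k$. The gradient of the added term at $v^k$ has norm at most $\delta_k:=4\eta_k/d_k=o(d_k^3)$.

We may assume that the active set $I$ at $v^k$ is constant. Let $P$ be the corresponding face of $F_j(\bar q)$, and $V:=\ker A_I^j$. With $\tilde g$ and $K$ as in the proof of Theorem 3.1 and $\gamma_k:=\tilde g(v^k)$, the multiplier rule gives (3.7). Proposition 3.2(a) then yields $d_k/2=O(\delta_k^{1/3}+\eta_k^{1/2})=o(d_k)$, a contradiction. $\square$

We close with examples on the exponents and assumptions of Theorem 3.1.

**Example 4.1.** *The order $1/3$ is sharp, and there is no uniform constant.* Consider the familiar degenerate trust-region problem

$$\min\ -x_1^2+p^{\mathsf T}x\quad\text{s.t.}\quad x_1^2+x_2^2\le R^2$$

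with $R>0$ and $\bar p=(0,2R)$. The nominal objective equals $(x_2+R)^2+(R^2-\|x\|^2)-2R^2$, so its only minimizer is $(0,-R)$.

For $0<s<R$, the nominal objective at $(s,-\sqrt{R^2-s^2})$ exceeds its minimum by at most $s^4/R^2$. Hence every minimizer for $p=(-2s^3/R^2,\,2R)$ satisfies

$$x_1\ge s/2=\tfrac12\big(R^2\|p-\bar p\|/2\big)^{1/3}.$$

No order above $1/3$ is possible, and the constant grows at least like $R^{2/3}$. The exponent $1/2$ for $\varphi$ in Theorem 3.1 is sharp too, as $\min\{x\mid x^2\le r\}=-\sqrt r$ shows. $\square$

**Example 4.2.** *Without (A2), the second term in (3.9) is needed.* Consider

$$\min\ x_1^2\quad\text{s.t.}\quad0\le x_1\le1,\quad x_2=q,\quad x_1x_2\ge r .$$

Put $a(0):=0$ and $a(s):=1/(1+|\log s|)$ for $0<s\le1$. On $D:=\{(q,r)=(s,s\,a(s))\mid0\le s\le1\}$ we have $\Psi=\{(a(s),s)\}$ and $\varphi=a(s)^2$. So (A1) holds and $\varphi$ is continuous on $D$, but $\Psi$ is not upper Hölder continuous of any order at $s=0$. The example also shows that the exponent $1/2$ in (3.9) cannot be increased. $\square$

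**Example 4.3.** *Assumption (A1) cannot be dropped.* Minimize $p^{\mathsf T}x$ over the fixed set

$$\{x\in\mathbb R^3\mid x_3=0,\ x_1^2\le x_2\}\cup\{(0,0,-1)\},$$

with $p\in D:=\{(-2s,s^2,1)\mid s\ge0\}$. Then (A2) holds and $\varphi\equiv-1$ on $D$. For $s=0$ the only solution is $(0,0,-1)$. For every $s>0$ the point $(1/s,1/s^2,0)$ is a solution as well, so (3.9) fails. $\square$
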